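# A short proof of Strawderman's theorem on proper Bayes minimax estimators of a normal mean with unknown common variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strawderman (1973) exhibited proper Bayes, minimax and admissible estimators of the mean of a $p$-variate normal distribution with covariance matrix $\sigma^2I_p$, $\sigma^2$ unknown, under the loss $\|\delta-\theta\|^2/\sigma^2$. His construction requires $p\ge5$ and a sample size $n$ with $(n-1)(p-4)>2$. We give a short, self-contained proof for his full range of priors. The Bayes shrinkage function is the mean of one fixed random variable, conditioned on an event determined by the data, and the properties needed for minimaxity can be read off from that event. The risk is then bounded by rescaling the observations. The estimator is never differentiated.

## 1. Introduction

Let $X_1,\dots,X_n$, $n\ge2$, be independent $N_p(\theta,\sigma^2I_p)$ vectors with $\theta$ and $\sigma^2$ unknown. The mean is to be estimated under the loss

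$$L(\theta,\sigma^2,\delta)=\|\delta-\theta\|^2/\sigma^2. \tag{1.1}$$

For $p\ge3$, James and Stein [5] improved on the sample mean $\bar X$, and Baranchik [1] placed their estimator in a large minimax class. Strawderman [8] found proper Bayes minimax estimators for known $\sigma^2$ and $p\ge5$. In [9] he did the same for unknown $\sigma^2$, with $n\ge4$ for $p=5$, $n\ge3$ for $p=6$, and $n\ge2$ for $p\ge7$. That result is the subject of this note.

The estimators have the form $(1-r(F,S)/F)\bar X$, where $S$ is the residual sum of squares and $F=n\|\bar X\|^2/S$. The proof in [9] first adapts Baranchik's Poisson mixture calculation to show that monotonicity of $r$ in each argument, together with an upper bound, gives minimaxity. It then checks these three conditions by three calculations on a ratio of double integrals. The shortest later treatment known to us is that of Imai, Kubokawa and Ghosh [4, Theorem 2.1 and Section 3.2], for a $k$-sample version of the problem. They replace the mixture calculation by the identities of Stein [7] and Efron and Morris [3], assuming $r$ absolutely continuous. They still check the conditions by differentiating the ratio in each argument (the details are omitted there) and evaluating its limit with beta functions.

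We keep Strawderman's two-stage plan and simplify both stages. The main observation is that

$$r(F,S)=E(Z\mid Z<F,\ Y>\gamma^2S/2),$$

where $\gamma$ is a constant of the prior and the law of $(Y,Z)$ does not involve the data. Raising $F$ brings in larger values of $Z$. Lowering $S$ brings in smaller values of $Y$, at which $Z$ is larger on average. Dropping both restrictions gives the upper bound $EZ$.

The underlying ratio of integrals, with the data appearing only in the limits, occurs in [9, (3.4)] and [4, (3.7)]. Truncated chi-square posteriors are also familiar, from variance components (Box and Tiao [2]) and from the known variance problem (Morris and Lysy [6, Section 2.1]). Our contribution is to use the conditioning event in place of the three calculations.

Section 2 proves the sufficient condition for minimaxity by rescaling. Section 3 proves the main theorem, and Section 4 contains remarks.

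## 2. A sufficient condition for minimaxity

Let $X\sim N_p(\mu,\tau^{-1}I_p)$ and $S\sim\tau^{-1}\chi^2_m$ be independent, and put $F=\|X\|^2/S$. The loss is $\tau\|\delta-\mu\|^2$. The minimax risk is $p$. Indeed, $X$ has risk $p$, while the prior with $\tau=1$ and $\mu\sim N_p(0,kI_p)$ has Bayes risk $pk/(k+1)$, which tends to $p$ as $k\to\infty$.

The following is the extension of Baranchik's theorem given in [9, Section 2].

**Theorem 1.** *Let $p\ge3$. Suppose that the measurable function $r(F,S)$ is non-decreasing in $F$ and non-increasing in $S$, and that*

$$0\le r\le R:=2(p-2)/(m+2).$$

*Then $\delta=(1-r(F,S)/F)X$ is minimax.*

**Proof.** Write $\psi=\psi(X,S)=r(F,S)/F$, and for $u,v>0$ let $H(u,v)=E\,\psi(uX,vS)$. Then

$$u^2v^{-1}H(u,v)=E\big[r(u^2F/v,\,vS)/F\big]$$

is non-decreasing in $u$ and non-increasing in $v$. Also, $H(u,v)$ is the integral of $\psi(x,s)$ against the density of $(uX,vS)$, which is a constant multiple of

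$$u^{-p}v^{-m/2}s^{m/2-1}\exp\{-\tfrac12\tau\|x/u-\mu\|^2-\tfrac12\tau s/v\}.$$

We may differentiate under the integral sign. For $(u,v)$ near $(1,1)$, this density and its derivatives in $u$ and $v$ are bounded by $Cs^{m/2-1}e^{-c(\|x\|^2+s)}$ with $c>0$. The product of this bound with $\psi\le Rs/\|x\|^2$ is integrable because $p\ge3$. At $u=v=1$ we get

$$H=E\psi,\qquad H_u=E\big[\psi\{\tau X'(X-\mu)-p\}\big],\qquad H_v=\tfrac12E\big[\psi(\tau S-m)\big].$$

The two monotonicities give $H_u+2H\ge0$ and $H_v-H\le0$, that is,

$$E[\psi\,\tau X'(X-\mu)]\ge(p-2)E\psi,\qquad E[\psi\,\tau S]\le(m+2)E\psi. \tag{2.1}$$

Since $\psi^2\|X\|^2=r\psi S\le R\psi S$, it follows that

$$
\begin{aligned}
E\,\tau\|\delta-\mu\|^2-p&=E[\tau\psi^2\|X\|^2]-2E[\psi\,\tau X'(X-\mu)]\\
&\le\{(m+2)R-2(p-2)\}E\psi=0. \qquad\square
\end{aligned}
$$

## 3. The main result

Return to the sample, and set

$$X=\sqrt n\,\bar X,\quad S=\sum_{i=1}^n\|X_i-\bar X\|^2,\quad \mu=\sqrt n\,\theta,\quad \tau=\sigma^{-2},\quad m=p(n-1).$$

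The sufficient statistic $(X,S)$ follows the model of Section 2. Estimating $\theta$ by $\delta$ under (1.1) is the same as estimating $\mu$ by $\sqrt n\,\delta$, with the loss divided by $n$.

Fix $a<1$, $\varepsilon>0$ and $\gamma>0$. In Strawderman's prior, $\lambda$ and $\eta=1/\sigma$ are independent, with densities proportional to $\lambda^{-a}$ on $(0,1)$ and $\eta^{-1-\varepsilon}$ on $(\gamma,\infty)$. Given these, $\theta$ is normal with mean $0$ and covariance matrix $(1-\lambda)(n\lambda\eta^2)^{-1}I_p$. Equivalently,

$$\mu\mid\lambda,\tau\sim N_p\Big(0,\frac{1-\lambda}{\lambda\tau}I_p\Big),\qquad \pi(\lambda,\tau)\propto\lambda^{-a}\tau^{-1-\varepsilon/2},\quad 0<\lambda<1,\ \tau>\gamma^2. \tag{3.1}$$

This prior is proper. We assume, as in [9], that $p\ge5$ and

$$a\ge a(p,n,\varepsilon):=\frac{-p^2(n-1)+6np-4+2\varepsilon(p-2)}{2(n+1)p-4}. \tag{3.2}$$

Put $b=p/2+1-a>0$ and $d=(m-\varepsilon)/2+a$. Expanding both sides shows that

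$$2(p-2)(d-1)-(m+2)b=(m+2p-2)\{a-a(p,n,\varepsilon)\}.$$

Hence (3.2) says exactly that

$$d>1\quad\text{and}\quad b/(d-1)\le2(p-2)/(m+2). \tag{3.3}$$

We now find the Bayes estimator. Given $(\lambda,\tau)$, the vector $X$ is $N_p(0,(\lambda\tau)^{-1}I_p)$ and independent of $S$, and the posterior mean of $\mu$ is $(1-\lambda)X$. The Bayes estimator of $\mu$ is therefore

$$\frac{E(\tau\mu\mid X,S)}{E(\tau\mid X,S)}=(1-E^*\lambda)X,$$

where $E^*$ refers to the posterior of $(\lambda,\tau)$ reweighted by $\tau$. On $0<\lambda<1$, $\tau>\gamma^2$, this distribution has density proportional to

$$\tau\cdot\lambda^{-a}\tau^{-1-\varepsilon/2}\cdot(\lambda\tau)^{p/2}e^{-\lambda\tau\|X\|^2/2}\cdot\tau^{m/2}e^{-\tau S/2}
=\lambda^{b-1}\tau^{b+d-1}e^{-\tau S(1+\lambda F)/2}.$$

In the variables $z=F\lambda$ and $y=\tau S/2$, the density is proportional to

$$\big(y^{d-1}e^{-y}\big)\big(y^bz^{b-1}e^{-yz}\big),\qquad 0<z<F,\quad y>\gamma^2S/2.$$

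Accordingly, let $Y$ be gamma with shape $d$ and rate $1$. Given $Y$, let $Z$ be gamma with shape $b$ and rate $Y$. Define

$$\rho(f,t)=E(Z\mid Z<f,\ Y>t),\qquad 0<f\le\infty,\quad 0\le t<\infty.$$

Then $F\,E^*\lambda=\rho(F,\gamma^2S/2)$, and the Bayes estimator of $\theta$ is

$$\delta=\big(1-r(F,S)/F\big)\bar X,\qquad r(F,S)=\rho(F,\gamma^2S/2). \tag{3.4}$$

This is the estimator (3.2)–(3.3) of [9], where $1+\varepsilon$ is written $2K$ and our $S$ is written $ns$.

**Lemma.** *Let $b>0$ and $d>1$. Then $\rho(f,t)$ is non-decreasing in $f$ and non-increasing in $t$, and $0\le\rho\le b/(d-1)$.*

**Proof.** A conditional mean cannot decrease when the conditioning event is enlarged by outcomes whose values are at least as large as all those already present.

Raising $f$ adds only outcomes with $Z\ge f$, so $\rho$ is non-decreasing in $f$.

Next, $\rho(f,t)=E(h(Y)\mid Z<f,\ Y>t)$, where $h(y)=E(Z\mid Z<f,\ Y=y)$. This $h(y)$ is the mean of the exponential family density proportional to $z^{b-1}e^{-yz}$ on $(0,f)$. It decreases in $y$, its derivative being minus the variance. Lowering $t$ adds only outcomes with $Y\le t$, hence with $h(Y)\ge h(t)$, whereas those already present have $h(Y)\le h(t)$. So $\rho$ is non-increasing in $t$.

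Finally, $0\le\rho(f,t)\le\rho(\infty,0)=EZ=E(b/Y)=b/(d-1)$. $\square$

By the Lemma and (3.3), the function $r$ in (3.4) satisfies the hypotheses of Theorem 1. Thus $\delta$ is minimax.

Admissibility follows in the usual way. The Bayes risk of $\delta$ is at most $p/n$, hence finite. The posterior expected loss of any estimator $\delta_1$ exceeds that of $\delta$ by $E(\tau\mid X,S)\|\delta_1-\delta\|^2$. If the risk of $\delta_1$ nowhere exceeds that of $\delta$, then $\delta_1=\delta$ almost surely under the marginal law of the sample. That law has a positive Lebesgue density, so the two estimators have the same risk function.

It remains to see when (3.2) is compatible with $a<1$. We have

$$1-a(p,n,\varepsilon)=\frac{p\{(n-1)(p-4)-2\}-2\varepsilon(p-2)}{2(n+1)p-4},$$

which is positive for some $\varepsilon>0$ exactly when $(n-1)(p-4)>2$. We have proved the main theorem of [9].

**Theorem 2.** *Let $p\ge5$, $n\ge2$, $\gamma>0$, $\varepsilon>0$ and $a(p,n,\varepsilon)\le a<1$. Under the loss (1.1), the estimator (3.4) is Bayes for the proper prior (3.1), minimax and admissible. Such $a$ and $\varepsilon$ exist when $p=5$ and $n\ge4$, when $p=6$ and $n\ge3$, and when $p\ge7$ and $n\ge2$.*

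## 4. Remarks

For smooth $r$, the inequalities (2.1) are the ones that the identities of Stein [7] and Efron and Morris [3] would give. Putting the derivative on the density removes the need to check smoothness of $r$ or integrability of its derivatives. It also proves Theorem 1 for discontinuous $r$, as stated in [9].

After the reduction to $(X,S)$, the sample size enters Section 3 only through $m$. The proof therefore covers the canonical problem with $m$ degrees of freedom, with $a(p,n,\varepsilon)$ replaced by

$$\frac{6(m+p)-mp-4+2\varepsilon(p-2)}{2(m+2p)-4}.$$

For $p\ge5$, suitable $a<1$ and $\varepsilon>0$ then exist exactly when $m>2p/(p-4)$, as noted in [9, Section 4].

The proof of minimaxity used only $p\ge3$, $b>0$ and (3.3), and the Lemma allows $t=0$. Hence, for $p\ge3$, $n\ge2$, $\gamma\ge0$ and any real $\varepsilon$, the estimator (3.4) is minimax whenever $a(p,n,\varepsilon)\le a<p/2+1$. This range is non-empty when $\varepsilon<np$. In this way one also recovers the generalized Bayes minimax estimators of [9, Section 4]. We make no claim of admissibility when the prior is improper.
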